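# Randomized Response Is the Best Square Locally Private Mechanism Until the Projective Plane of Order Three Takes Over

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a distribution on $K$ symbols through an $\epsilon$-locally private channel with exactly $K$ outputs. Pastore and Gastpar measured the fidelity loss of such a square channel by a functional $\varphi$, and conjectured that $K$-ary randomized response always minimizes it. Known block designs rule this out at high privacy. We ask where the conjecture first fails and which mechanism takes over. For large $K$, the threshold is
$$\frac{K}{e^\epsilon-1}=\frac{4+12\sqrt5}{11}=2.8029\ldots,$$
almost twice the threshold $\sqrt2$ for unrestricted output alphabets. Below it, randomized response is the unique minimizer. Just above it, when $13\mid K$, the minimizers consist of disjoint projective planes of order three. More generally, for each $q\ge3$ we prove a lower bound, on an interval of values of $K/(e^\epsilon-1)$, that is attained exactly by disjoint planes of order $q$. It is asymptotically tight if and only if such a plane exists.

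## 1 Introduction

In randomized response, which goes back to Warner (1965), the reported symbol comes from the same alphabet as the confidential one. This is the smallest output alphabet from which the source distribution can be identified. Pastore and Gastpar (2018) studied the class of all such square mechanisms $W$. They showed that the increase in sample size caused by privatization is governed by the sum $\varphi(W)$ of the entries of $W(W^{-1}\odot W^{-1})$. They conjectured that, under $\epsilon$-local differential privacy, $\varphi$ is minimized by ordinary $K$-ary randomized response, which they call the *step mechanism*. (We refer throughout to the arXiv version of November 2018.)

Without the restriction to $K$ outputs, the problem is solved. Put $c=K/(e^\epsilon-1)$. Ye and Barg (2018) proved that $n$ times the minimax mean-squared error from $n$ samples tends to
$$\min_{1\le d<K}\ \frac{(K-1)^2}{K(K-d)}\cdot\frac{(c+d)^2}{d}.\tag{1}$$
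The step mechanism corresponds to $d=1$, which is the minimizer only for $c\le\sqrt2+o(1)$. Park, Nam and Lee (2024) showed that block designs with the optimal block size attain (1), and Gentle (2025) gave a converse. Pan (2026) showed that $\binom K2+1$ outputs always suffice.

Symmetric designs are square, so these results already refute the conjecture for some $(K,\epsilon)$. To our knowledge, however, the best square mechanism has been identified only in cases where it also attains (1). For bounded $c>\sqrt2$ and large $K$, the optimal block size is bounded and at least two, and no symmetric design on $K$ points has such blocks. The known results therefore do not say how far the conjecture remains true, or what replaces the step mechanism. We answer these questions.

The mechanisms that turn out to be optimal are not new. Block-diagonal constructions were used by Acharya, Sun and Zhang (2019), and disjoint projective planes of prime order are a case of the hybrid scheme of Feldman, Nelson, Nguyen and Talwar (2022), where the blocks serve to speed up decoding. What is new is the converse.

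The closest antecedent of our argument is due to van Dam, Haemers and Koolen (2014). They proved that incidence graphs of projective planes maximize the energy per vertex among regular graphs of given degree, using the second spectral moment, a count of degenerate closed walks of length four, and the spectral radius. We borrow these three ingredients. Our matrices, however, have arbitrary real entries, their column sums vary, and no degree is prescribed. Our estimate for a single column is a Gauss–Radau-type bound on a diagonal entry of an inverse, as in Robinson and Wathen (1992). Related extremal questions are the S-matrix problem (Frankel and Urschel, 2024; Zhang, 2026), whose extremal matrices are dense, and the determinant problem for sparse matrices of Bruhn and Rautenbach (2018).

Our contributions are the following.

- We locate the threshold up to which the step mechanism minimizes $\varphi$ (Theorem 2).
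- We prove that disjoint planes of any order $q\ge3$ are the exact minimizers on an interval of values of $c$. If no such plane exists, their performance cannot even be approached (Theorem 3).
- We show that, for large $c$, having only $K$ outputs adds at least $4-O(1/c)$ to the sample-size factor, and that the constant $4$ is sharp (Corollary 4).

## 2 Notation

Vectors are row vectors, $\mathbf 1$ is the all-ones vector, and $\odot$ is the entrywise product. Inputs are indexed by $x\in[K]$ and outputs by $y\in[K]$. We write $V_y$ for the $y$-th column of a matrix $V$, regarded as a vector. The norm $\|\cdot\|$ is Euclidean, $\delta_{y,y'}$ is the Kronecker delta, and $\{d\}$ is the fractional part of $d$. The second divided difference of a function $g$ is $g[s,t,u]$.

The letters $C$ and $\kappa$ denote positive constants, respectively large and small, which may change from line to line. They may depend on $q$ and $c$, but never on $K$ or on the mechanism.

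## 3 Problem description

### 3.1 Privacy and fidelity

Let $\mathcal W_\epsilon$ be the set of invertible row-stochastic $K\times K$ matrices with $W_{x,y}\le e^\epsilon W_{x',y}$ for all $x,x',y$. Define
$$\Phi(W)=W(W^{-1}\odot W^{-1}),\qquad \varphi(W)=\mathbf 1\Phi(W)\mathbf 1^{\mathsf T}.$$
For a uniform source, privatization multiplies the sample size needed for a given accuracy by the asymptotic factor $(\varphi(W)-1)/(K-1)$. This holds for the mean-squared error and for smooth $f$-divergences (Pastore and Gastpar, 2018, Remark 1). We measure privacy through $c$ and study the optimal trade-off $\varphi^\star$:
$$c=\frac K{e^\epsilon-1},\qquad \varphi^\star(K,c)=\inf_{W\in\mathcal W_\epsilon}\varphi(W).$$
Larger $c$ means stronger privacy.

### 3.2 A parametrization of square mechanisms

Let $V$ be any invertible row-stochastic $K\times K$ matrix, and let $b_y$ be the $y$-th row of $V^{-1}$. Put
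$$v_y=\|V_y\|_1,\quad \mu_y=\|V_y\|_\infty,\quad d_y=\frac{v_y}{\mu_y},\quad \omega_y=1+\frac c{d_y},\quad \Omega=\frac1K\sum_yv_y\omega_y .$$
The number $d_y\ge1$ plays the role of a block size. Since $\sum_yv_y=K$, we have $\Omega=1+\frac cK\sum_y\mu_y\in[1,1+c]$. Define
$$W[V]_{x,y}=\frac{V_{x,y}+c\mu_y/K}{\Omega}.$$

**Lemma 1.** *The matrices $W[V]$ are exactly the elements of $\mathcal W_\epsilon$, and*
$$\varphi(W[V])=1+\Omega\,\min_{z\in\mathbb R^K}\sum_yv_y\omega_y\|b_y-z\|^2.\tag{2}$$

*Proof.* See Appendix A. ∎

The privacy constraint has thus been absorbed into the objective.

## 4 Upper bounds on the privacy–fidelity trade-off

The step mechanism is $W[I]$, and (2) gives
$$\varphi(W[I])=1+(1+c)^2(K-1).\tag{3}$$

A projective plane of order $q$ has $q^2+q+1$ points and as many lines, with $q+1$ points on each line. Suppose that $(q+1)V$ is the point–line incidence matrix of a disjoint union of such planes. We then call $W[V]$ a *plane mechanism of order $q$*. It reports a random line, and each line through the input point is $e^\epsilon$ times as likely as each other line.

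For such $V$, the vector $b_y$ equals $1$ on the line $y$, equals $-1/q$ on the other $q^2$ points of its plane, and vanishes elsewhere. Hence $\|b_y\|^2=q+2$, the best $z$ is $\mathbf 1/K$, and $\varphi$ equals
$$\varphi_q(K,c)=1+\Big(1+\frac c{q+1}\Big)^2\big((q+2)K-1\big).\tag{4}$$
The leading term is $KF_q(c)^2$, where
$$F_q(c)=\sqrt{q+2}\,\Big(1+\frac c{q+1}\Big).$$

For general $K$, we complete the planes by an identity block of size less than $q^2+q+1$. Taking $z=0$ in (2) shows that, whenever a plane of order $q$ exists,
$$\varphi^\star(K,c)\le1+KF_q(c)^2+(q+4)(q^2+q+1)(1+c)^2.\tag{5}$$

## 5 Optimality theorems

Define
$$c_3=\frac{4+12\sqrt5}{11},\qquad c_q=\frac{(q+1)^2}{q+3}\quad(q\ge4).$$
The number $c_3$ is the solution of $F_3(c)=1+c$.

**Theorem 2 (Threshold for the step mechanism).** *For every $\delta>0$ there is $K_0$ such that the following holds for all $K\ge K_0$.*

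1. *If $c\le c_3-\delta$, the step mechanism is the unique minimizer of $\varphi$ over $\mathcal W_\epsilon$, up to a relabeling of the outputs.*
2. *If $c\ge c_3+\delta$, the step mechanism is not a minimizer.*

**Theorem 3 (Optimality of projective planes).** *For every integer $q\ge3$ there is a nonempty open interval $I_q$, with left endpoint $c_3$ if $q=3$ and containing $c_q$ if $q\ge4$, such that the following holds for each $c\in I_q$.*

1. *For all sufficiently large $K$, every $W\in\mathcal W_\epsilon$ satisfies $\varphi(W)\ge\varphi_q(K,c)$. Equality holds if and only if $W$ is a plane mechanism of order $q$.*
2. *If a projective plane of order $q$ exists, then $\varphi^\star(K,c)/K\to F_q(c)^2$ as $K\to\infty$. Otherwise, $\liminf_K\varphi^\star(K,c)/K>F_q(c)^2$.*

The proofs are in Appendices E and F and rest on the lemmas of Section 6. Concavity extends the lower bound to the remaining values of $c$.

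**Corollary 4.** *Let $\underline F$ be the piecewise linear function through the points $(c_q,F_q(c_q))$, $q\ge3$. For all $c\ge c_3$,*
$$\liminf_{K\to\infty}\frac{\varphi^\star(K,c)}K\ \ge\ \underline F(c)^2=4c+4-O(1/c),$$
*with equality at $c=c_q$ for every prime power $q\ge3$. By comparison, the unrestricted optimum (1) tends to $4c+O(1/c)$.*

*Proof.* For fixed $V$, the factor $\Omega$ in (2) is affine in $c$ and the minimum over $z$ is concave in $c$. Their geometric mean is concave, and hence so is $\sqrt{\varphi^\star-1}$. At the points $c_q$, the bound follows from Theorem 3 for $q\ge4$ and from Lemma 7 below for $q=3$. Equality for prime powers follows from (5).

For the expansion, note that for $q\ge4$,
$$c_q=q-1+\frac4{q+3},\qquad F_q(c_q)^2=4c_q+4-\frac{4(q+4)}{(q+3)^2}.$$
Consecutive values $F_q(c_q)$ differ by $O(q^{-1/2})$, so $\underline F^2$ is within $O(1/c)$ of the linear interpolation of their squares. Finally, (1) tends to $4c+\min_{d\in\mathbb N}(d-c)^2/d$. ∎

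| $c$ | step mechanism | best square mechanism | attained by | unrestricted |
|---|---|---|---|---|
| $\sqrt2$ | 5.83 | 5.83 | step | 5.83 |
| $2$ | 9.00 | 9.00 | step | 8.00 |
| $c_3$ | 14.46 | 14.46 | step, order 3 | 11.22 |
| $25/7$ | 20.90 | 17.63 | order 4 | 14.33 |
| $9/2$ | 30.25 | 21.44 | order 5 | 18.05 |
| $32/5$ | 54.76 | 29.16 | order 7 | 25.63 |

*Table 1: Sample-size factors in the limit $K\to\infty$.*

**Remark 1.** Planes of order two overtake the step mechanism only at $c=3$, and planes of order four at $c=2.84\ldots$. For fixed $c$ and large $K$, disjoint Fano planes are never optimal.

**Remark 2.** The trade-off curve determines the orders of finite projective planes. At $c=49/9$ the asymptotic bound is not tight, because there is no plane of order six (Bruck and Ryser, 1949). At $c=169/15$, the ratio $\varphi^\star/K$ tends to $10976/225$ if and only if there is a plane of order twelve.

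**Remark 3.** The minimizers in Theorems 2 and 3 also solve the minmax problem of Pastore and Gastpar for the mean-squared error, over any permutation-invariant set of sources. Their normalized loss is
$$\frac{p\Phi(W)\mathbf 1^{\mathsf T}-\|p\|^2}{1-\|p\|^2}.$$
The average of $p\Phi(W)\mathbf 1^{\mathsf T}$ over the permutations of $p$ is $\varphi(W)/K$. For step and plane mechanisms all rows of $W^{-1}$ have the same norm, so $p\Phi(W)\mathbf 1^{\mathsf T}$ equals this average for every $p$.

**Remark 4.** If $13\mid K$, the set $\frac K{13}\{0,1,3,9\}\subset\mathbb Z_K$ generates a circulant plane mechanism. The assertion in Pastore and Gastpar (2018) that the step mechanism is always optimal among circulant mechanisms therefore also fails beyond $c_3$. Their auxiliary lemma on sums of squares takes the maximum of a quasi-concave function to lie at an endpoint, which need not be the case.

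## 6 Lower bounds on the privacy–fidelity trade-off

We need two more statistics of a column:
$$\eta_y=\frac{\mu_yv_y}{\|V_y\|^2}\ge1,\qquad m_y=\frac{v_y}{\|V_y\|^2}=\frac{\eta_yd_y}{v_y}.$$
We have $v_y\le d_y$ because $\mu_y\le1$, and $m_yv_y\le K$ by the Cauchy–Schwarz inequality. The vector $V_y/\mu_y$ has entries in $[0,1]$ with sum $d_y$, so its squared norm $d_y/\eta_y$ is at most $\lfloor d_y\rfloor+\{d_y\}^2$. Thus the pair $(d,\eta)=(d_y,\eta_y)$ satisfies
$$d\ge1,\qquad d(\eta-1)\ge\{d\}(1-\{d\}).\tag{6}$$

Fix $q\ge3$ and put
$$D=q+1,\qquad \omega_0=1+\frac cD,\qquad \tau=\frac Dq\sqrt{\omega_0},\qquad F=F_q(c).$$
For real $d\ge1$ let $u=\sqrt{1+c/d}$. Let $\theta=4u/3$ if $q=3$ and $d\ge4$, and $\theta=\tau$ otherwise. Then $\theta$ is bounded and continuous in $d$. Define
$$a=d\,\theta(2u-\theta),\qquad \tilde a=a+(a-\theta^2)(\eta-1),\qquad \beta=(u-\theta)^2+2\tau\theta-\tau^2-\frac{\theta^2}d.$$
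A subscript $y$ means evaluation at $(d_y,\eta_y)$. In particular, $u_y^2=\omega_y$.

Put $r_y=v_y\omega_y/(K\Omega)$, so that $z=\sum_yr_yb_y$ attains the minimum in (2). Put $\hat\omega_y=\sum_{y'}\omega_{y'}\langle V_y,V_{y'}\rangle/v_y$. This is an average of the $\omega_{y'}$, since $\sum_{y'}V_{y'}=\mathbf 1$. Finally, consider the nonnegative quadratic form
$$\mathcal E(g)=\|g\|^2-\sum_{y'}\frac{\langle g,V_{y'}\rangle^2}{v_{y'}}=\sum_{x,y'}V_{x,y'}\Big(g(x)-\frac{\langle g,V_{y'}\rangle}{v_{y'}}\Big)^2,\tag{7}$$
and set
$$g_y=b_y-z-\frac{\theta_y}{u_y}\frac{V_y}{\|V_y\|^2},\qquad E_y=v_y\omega_y\,\mathcal E(g_y)\ge0.$$

The first lemma bounds $\varphi$ by a sum over columns, less two correction terms.

**Lemma 5.** *For every invertible row-stochastic $V$,*
$$\varphi(W[V])-1\ \ge\ \Omega\sum_y\Big(\frac{\tilde a_y}{v_y}+\beta_y+E_y\Big)-\frac1K\sum_yv_y\omega_y^2-\frac2K\sum_yu_y\theta_ym_yv_y(\omega_y-\hat\omega_y).$$

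*Proof.* See Appendix B. ∎

The second lemma is a scalar inequality. It is what rules out any gain from mixing block sizes or from fractional entries.

**Lemma 6.** *There are intervals $I_q$, located as in Theorem 3, with the following property. Let $c\in I_q$, or let $(q,c)=(3,c_3)$. Then there are constants $j>0$ and $k\in(0,1)$ and a bounded continuous function $A$ on $[1,\infty)$ such that, with*
$$B=F-kj+kA,\qquad \Delta(d,\eta)=\tilde a-A^2-\frac{B^2}{u^2-k^2},$$
*the following statements hold.*

1. *For all $d\ge1$, we have $\beta\ge j^2-2jA$ and $a-\theta^2\ge\kappa d$.*
2. *$B(D)=\sqrt{q+2}\,(\omega_0-k^2)$.*
3. *Under (6), $\Delta\ge0$. If $c\in I_q$, then moreover $\Delta\ge\kappa\big(|1/d-1/D|+\eta-1\big)$.*

*Proof.* See Appendix C. ∎

With $\lambda=F/\Omega$, define the *slack* of column $y$ as
$$\sigma_y=\frac1{v_y}\left[\Delta_y+\frac{\big(B_y-v_y\lambda(\omega_y-k^2)\big)^2}{\omega_y-k^2}+\big(A_y-v_y(j-k\lambda)\big)^2\right]\ge0.\tag{8}$$

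**Lemma 7.** *Let $(q,c)$ be as in Lemma 6. Then*
$$\sigma_y\ge\kappa(m_y+v_y)-C.\tag{9}$$
*Moreover, for any $\omega_*\in[1,1+c]$, with $\rho=\frac1K\sum_yv_y|\omega_y-\omega_*|$,*
$$\varphi(W[V])\ \ge\ 1+KF^2-\omega_*^2-C\rho+\sum_y\Big(\frac{\sigma_y}2+E_y\Big).\tag{10}$$

*Proof.* See Appendix D. ∎

## 7 Conclusion

On large alphabets, the conjecture of Pastore and Gastpar holds up to $K/(e^\epsilon-1)=(4+12\sqrt5)/11$ and fails beyond it. At the threshold, the restriction to $K$ outputs costs about 29% more samples. Past it, every projective plane of order at least three gives the exact optimum on an interval.

We have not computed $K_0$ or the lengths of the intervals $I_q$. Between the intervals we have only the bounds (5) and Corollary 4. We do not know whether mechanisms with mixed block sizes are optimal there, or which mechanism takes the place of the missing plane of order six.

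## Appendix A. Proof of Lemma 1

The rows of $W[V]$ sum to one. The entries of column $y$ lie between $c\mu_y/(K\Omega)$ and $1+K/c=e^\epsilon$ times that value. With $\mu=(\mu_y)_y$, we have $W[V]=VT$, where
$$T=\frac1\Omega\Big(I+\frac cK\mathbf 1^{\mathsf T}\mu\Big),\qquad T^{-1}=\Omega I-\frac cK\mathbf 1^{\mathsf T}\mu.$$
Hence $W[V]\in\mathcal W_\epsilon$.

Conversely, let $W\in\mathcal W_\epsilon$ and put $\ell_y=e^{-\epsilon}\max_xW_{x,y}>0$. The matrix $W-\mathbf 1^{\mathsf T}\ell$ is nonnegative and nonzero, with common row sum $1/\Omega'=1-\sum_y\ell_y$. So $V=\Omega'(W-\mathbf 1^{\mathsf T}\ell)$ is row-stochastic, with $\mu_y=\Omega'\ell_yK/c$. It follows that $\Omega'=1+\frac cK\sum_y\mu_y=\Omega$ and $W=VT$. In particular, $V$ is invertible.

Let $w_y$ be the $y$-th row of $W^{-1}=T^{-1}V^{-1}$. It equals $\Omega b_y$ minus a vector independent of $y$. The column sums of $W$ are $v_y\omega_y/\Omega$, so
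$$\varphi(W)=\sum_y\frac{v_y\omega_y}{\Omega}\|w_y\|^2.$$
These weights sum to $K$, and the weighted mean of the $w_y$ is $\mathbf 1WW^{-1}/K=\mathbf 1/K$. The mean contributes $1$ to $\varphi(W)$, and the variance about the mean is the second term of (2). ∎

## Appendix B. Proof of Lemma 5

Put $\tilde b_y=b_y-z$, so that $\langle\tilde b_y,V_{y'}\rangle=\delta_{y,y'}-r_{y'}$. Since $\sum_yr_y(\delta_{y,y'}-r_{y'})^2=r_{y'}(1-r_{y'})$, equations (2) and (7) give
$$\frac{\varphi-1}\Omega=\sum_y\omega_y(1-r_y)+\sum_yv_y\omega_y\,\mathcal E(\tilde b_y).\tag{11}$$

Let $f_y=V_y/\|V_y\|^2$ and
$$s_y=m_y^2\sum_{y'\ne y}\frac{\langle V_y,V_{y'}\rangle^2}{v_yv_{y'}}.$$
Substituting into $\mathcal E$ and its bilinear form gives
$$v_y\mathcal E(f_y)=m_y-1-s_y,\qquad v_y\mathcal E(\tilde b_y,f_y)=m_y-1-\frac{m_yv_y}{K\Omega}(\omega_y-\hat\omega_y).$$
Since $g_y=\tilde b_y-(\theta_y/u_y)f_y$, expanding $\mathcal E(g_y)$ yields
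$$\omega_y+v_y\omega_y\mathcal E(\tilde b_y)=E_y+\theta_y(2u_y-\theta_y)m_y+(u_y-\theta_y)^2+\theta_y^2s_y-\frac{2u_y\theta_ym_yv_y}{K\Omega}(\omega_y-\hat\omega_y).\tag{12}$$

We next bound the overlaps $s_y$ from below. Put $P_{x,y}=V_{x,y}^2/\|V_y\|^2$ and $\pi_y=\sum_xP_{x,y}^2$. Then $\sum_xP_{x,y}=1$ and $\pi_y\le\max_xP_{x,y}=\eta_y/d_y$. As $V$ is nonnegative, $\langle V_y,V_{y'}\rangle^2\ge\sum_xV_{x,y}^2V_{x,y'}^2$. Therefore
$$\begin{aligned}
\sum_y\theta_y^2(s_y+\pi_y)&\ge\sum_x\Big(\sum_y\theta_y^2m_yP_{x,y}\Big)\Big(\sum_y\frac{P_{x,y}}{m_y}\Big)\\
&\overset{(a)}\ge\sum_x\Big(\sum_y\theta_yP_{x,y}\Big)^2\\
&\overset{(b)}\ge\sum_y(2\tau\theta_y-\tau^2).
\end{aligned}\tag{13}$$
Step (a) is the Cauchy–Schwarz inequality. Step (b) applies $t^2\ge2\tau t-\tau^2$ to each row and uses that there are as many rows as columns.

Finally, $\theta_y(2u_y-\theta_y)m_y=a_y\eta_y/v_y$, and $v_y\le d_y$ gives $\pi_y\le1/d_y+(\eta_y-1)/v_y$. Hence
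$$\theta_y(2u_y-\theta_y)m_y+(u_y-\theta_y)^2+2\tau\theta_y-\tau^2-\theta_y^2\pi_y\ \ge\ \frac{\tilde a_y}{v_y}+\beta_y.$$
Combining this with (11)–(13) proves the lemma. ∎

## Appendix C. Proof of Lemma 6

### C.1 Common setup

Put $\lambda_0=\sqrt{q+2}$, $u_0=\sqrt{\omega_0}$ and $u_1=\sqrt{1+c}$. At $d=D$, direct evaluation gives
$$\beta_0:=\beta(D)=\omega_0\,\frac{q^2+q+1}{q^2},\qquad a(D)+\beta_0=\lambda_0^2\omega_0.$$
We shall choose $j,k$ with
$$2jk\lambda_0-j^2=\beta_0.\tag{14}$$
We shall also choose a bounded continuous function $\underline\beta\le\beta$ with $\underline\beta(D)=\beta_0$, and set $A=(j^2-\underline\beta)/(2j)$. The first inequality of statement 1 then holds. Moreover $A(D)=j-k\lambda_0$, which gives statement 2 and $\Delta(D,1)=0$.

Where $\theta=\tau$, the ratio $(a-\theta^2)/d=\tau(2u-\tau-\tau/d)$ is concave in $1/d\in[0,1]$, with endpoint values $\tau(2-\tau)$ and $2\tau(u_1-\tau)$. In both cases below, $\tau<\min\{2,u_1\}$, so these values are positive. Where $\theta=4u/3$, we have $d\ge4$ and $a-\theta^2=\frac89u^2(d-2)\ge\frac49d$. This completes statement 1, and shows that
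$$\Delta(d,\eta)\ge\Delta(d,1)+\kappa d(\eta-1),\tag{15}$$
uniformly for $c$ near $c_q$.

It remains to prove statement 3. Put $L=(u^2-k^2)\Delta(d,1)$. Where $\theta=\tau$, we use $u$ as the variable. Then
$$a=c\tau\Big(\frac{1-\tau/2}{u-1}+\frac{1+\tau/2}{u+1}\Big),\qquad \beta=(u-\tau)^2+\tau^2-\frac{\tau^2}c(u^2-1),$$
$$L=(1-k^2)a-(uA)^2+c\tau(2u-\tau)-(F-kj)(F-kj+2kA).$$
If $A$ is affine in $u$ and $G=uA$, it follows that
$$L[s,t,u]=(1-k^2)c\tau\left(\frac{1-\tau/2}{(s-1)(t-1)(u-1)}+\frac{1+\tau/2}{(s+1)(t+1)(u+1)}\right)-(G^2)[s,t,u].\tag{16}$$

### C.2 The case $q\ge4$

Take $j=\sqrt{\beta_0}$ and $k=j/\lambda_0$, which satisfy (14). Let $\underline\beta$ be the tangent to $\beta$, as a function of $u$, at $u_0$. At $c=c_q$,
$$\omega_0=\frac{2(q+2)}{q+3},\qquad \frac{\tau^2}c=\frac{2(q+2)}{q^2}\le\frac34,\qquad k^2=\frac{2(q^2+q+1)}{q^2(q+3)}\le\frac38.$$
Also $\tau^2=2+2(1+5/q+2/q^2)/(q+3)$, so that $u_0<\sqrt2<\tau<1.637$, while $u_1\ge\sqrt{32/7}>2.13$. Since $\tau^2<c$, the function $\beta$ is convex in $u$, and $\underline\beta\le\beta$. This remains true for $c$ near $c_q$.

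We evaluate (16) at $c=c_q$ with $s=t=u_0$ and $1<u\le u_1$. The first term is smallest at $u=u_1$. As $c=u_1^2-1$, it is at least
$$(1-k^2)\left(\frac{\tau(1-\tau/2)(u_1+1)}{(u_0-1)^2}+\frac{\tau(1+\tau/2)(u_1-1)}{(u_0+1)^2}\right)\ge\frac58\big(0.297\cdot3.13\cdot5.82+2.41\cdot1.13\cdot0.171\big)>3.6.$$
The tangent has slope $-2u_0(3q+4)/q^2$, and $A$ vanishes at $u_0$. Hence
$$(G^2)[u_0,u_0,u]=\frac{u^2(3q+4)^2}{q^2(q^2+q+1)}\le\frac{(3q+4)^2}{q^2}\cdot\frac{q^2+3q+4}{q^2+q+1}\cdot\frac1{q+3}\le\frac{512}{147}<3.5,$$
because each of the three factors decreases with $q$. These bounds are uniform in $u$, and the expressions at $u=u_1$ are continuous in $c$. Thus $L[u_0,u_0,u]\ge1/20$ for all $u\in(1,u_1]$ and all $c$ near $c_q$.

Next we differentiate in $d$ at $d=D$, for general $c$. Write $\omega'=-c/D^2$ for the derivative of $u^2$. The derivative of $A^2+B^2/(u^2-k^2)$ is $-\beta'-\lambda_0^2\omega'$. From
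$$a+\beta=u^2+(d-1)\tau(2u-\tau)+\tau^2(1-1/d)$$
we get $(a+\beta)'=\omega_0+\lambda_0^2\omega'$. So the derivative of $\Delta(d,1)$ is $\omega_0+2\lambda_0^2\omega'=1-c/c_q$. Consequently, uniformly for $c$ near $c_q$,
$$L\ge\frac{(u-u_0)^2}{20}-C\,|c-c_q|\,|u-u_0|.$$

Take $|c-c_q|$ small. For $|d-D|\ge\frac12$, the right side is bounded below by a positive constant. For $|d-D|\le\frac12$, (6) gives $d(\eta-1)\ge|d-D|/2$, so half of the last term of (15) absorbs the negative term. In both ranges, (15) yields statement 3.

### C.3 The case $q=3$

Determine $j,k>0$ by (14) and $2jk-j^2=\beta(1)=(u_1-\tau)^2$. At $c=c_3$, to five decimals,
$$u_0=1.30413,\quad u_1=1.95012,\quad \tau=1.73884,\quad j=1.38083,\quad k=0.70658.$$
The numerical inequalities below are checked at $c=c_3$. They are strict, so they persist for $c$ slightly larger, and this defines $I_3$.

**The range $1\le d\le4$.** Here $\theta=\tau$ and $\tau^2>c$, so $\beta$ is concave in $u$. Let $\underline\beta$ be its chord on $[u_0,u_1]$. Then $A$ is affine in $u$ and increases from $j-\sqrt5k=-0.19913$ to $j-k=0.67425$.

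At $d=1$ we have $a=1+c-\beta(1)=1+c-k^2+A^2$ and $B=F-k^2$. Thus
$$L(u_0)=0,\qquad L(u_1)=(1+c-k^2)^2-(F-k^2)^2.$$
The second value is zero at $c=c_3$ and positive for $c>c_3$.

The quadratic $G$ has $G''>0$ and $G'(u_0)=1.564\ldots>0$, so $(G^2)'''=6G'G''>0$ on $[u_0,u_1]$. By (16), $L[u_0,u_1,u]$ is therefore decreasing in $u$. Using $G(u_0)=-0.25969$ and $G(u_1)=1.31487$, its value at $u=u_0$ is $3.91\ldots-5.23\ldots<0$. Newton's interpolation formula now gives
$$L(u)\ge L(u_1)\,\frac{u-u_0}{u_1-u_0}.$$
With (15), this proves statement 3 in this range.

**The range $d\ge5$.** For $d\ge4$ we have
$$a=\frac89(d+c),\qquad \beta=\frac{u^2}9+\frac83\tau u-\tau^2-\frac{16u^2}{9d}.$$
This $\beta$ is concave in $1/d$. Let $\underline\beta$ be its piecewise linear interpolant in $1/d$ with nodes $0$, $\frac15$ and $\frac14$. At the first two nodes,
$$\begin{array}{c|ccc} d&\beta&A&B\\\hline \infty&1.72446&0.06599&2.87394\\ 5&2.38756&-0.17412&2.70428\end{array}$$
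For $d\ge5$, convexity in $1/d$ gives $A^2<0.0304$ and $B^2<8.260-4.731/d$. Hence
$$\begin{aligned}
L&\ge\Big(\frac89d+2.461\Big)\Big(0.5007+\frac{2.8029}d\Big)-8.260+\frac{4.731}d\\
&\ge0.445\,d+\frac{11.628}d-4.537\\
&\ge2\sqrt{0.445\cdot11.628}-4.537>0.01.
\end{aligned}$$
With (15), this proves statement 3 in this range. In particular, $\Delta(5,1)>0$.

**The range $4\le d\le5$.** Write $d=4+f$ and $1/d=(1-t)/4+t/5$, so that $t=f+f(1-f)/d$. The functions $A$, $B$ and $u^2$ are affine in $t$, so $R=A^2+B^2/(u^2-k^2)$ is convex in $t$. Therefore
$$R\le(1-t)a(4)+t\big(a(5)-\Delta(5,1)\big)=a(d)+\frac89\cdot\frac{f(1-f)}d-t\,\Delta(5,1).$$
By (6), $f(1-f)/d\le\eta-1$. Since $a-\theta^2\ge\frac{16}9$, we obtain
$$\Delta(d,\eta)\ge t\,\Delta(5,1)+\frac89(\eta-1).$$
As $t=20\,|1/d-1/4|$, the proof is complete. ∎

## Appendix D. Proof of Lemma 7

Expanding the squares in (8) gives
$$\sigma_y=\frac{\tilde a_y}{v_y}+v_y\big[(\omega_y-k^2)\lambda^2+(j-k\lambda)^2\big]-2(F-kj)\lambda-2jA_y.\tag{17}$$
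We have $\tilde a_y/v_y\ge(a_y-\theta_y^2)\eta_y/v_y\ge\kappa m_y$. Also $k<1$, $F/(1+c)\le\lambda\le F$, and $A$ is bounded. This proves (9).

The bracket in (17) equals $\omega_y\lambda^2+j^2-2kj\lambda$. Sum over $y$, using $\sum_yv_y=K$, $\sum_yv_y\omega_y=K\Omega$ and $\beta_y\ge j^2-2jA_y$. This gives
$$\sum_y\Big(\frac{\tilde a_y}{v_y}+\beta_y\Big)\ge K(2F\lambda-\Omega\lambda^2)+\sum_y\sigma_y=\frac{KF^2}\Omega+\sum_y\sigma_y.$$
Since $\Omega\ge1$, the main term in Lemma 5 is at least $KF^2+\sum_y(\sigma_y+E_y)$.

The first correction term in Lemma 5 is at most $\omega_*^2+2(1+c)\rho$. For the second, we split the columns according to whether $m_y$ exceeds a large constant $m_0$.

- If $m_y>m_0$, the column contributes at most $2cu_y\theta_y$, because $m_yv_y\le K$. By (9), this is at most $\sigma_y/2$ when $m_0$ is large enough.
- The remaining columns together contribute at most $\frac CK\sum_yv_y\big(|\omega_y-\omega_*|+|\hat\omega_y-\omega_*|\big)$. This is at most $2C\rho$, since
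$$\sum_yv_y|\hat\omega_y-\omega_*|\le\sum_{y,y'}|\omega_{y'}-\omega_*|\,\langle V_y,V_{y'}\rangle=K\rho.$$

This proves (10). ∎

## Appendix E. Proof of Theorem 2

The ratio $F_3(c)/(1+c)$ is strictly decreasing and equals one at $c_3$. Statement 2 follows by dividing (3) and (5), with $q=3$, by $(1+c)^2$.

For statement 1, fix $V$ and let $c$ vary. Put
$$\xi=1-\frac1K\sum_y\mu_y\in[0,1],\qquad \Psi(c)=\frac{\varphi(W[V])-1}{(1+c)^2}.$$
Apply (10) with $(q,c)=(3,c_3)$ and $\omega_*=1+c_3=F$. Then $\rho=c_3\xi$, so
$$\Psi(c_3)\ge K-1-C\xi$$
with an absolute constant $C$.

Now let $c\le c_3-\delta$. Each weight $\omega_y/(1+c)$ is nonincreasing in $c$, because $d_y\ge1$. The factor $\Omega/(1+c)=1-\xi c/(1+c)$ is at least $1+\delta\xi/15$ times its value at $c_3$, because $(1+c_3)^2<15$. By (2),
$$\Psi(c)\ge\Big(1+\frac{\delta\xi}{15}\Big)(K-1-C\xi).$$
For $K\ge K_0(\delta)$, the right side exceeds $K-1$ whenever $\xi>0$. By (3), $K-1$ is the value of $\Psi$ for the step mechanism. If $\xi=0$, every column of the row-stochastic matrix $V$ contains a one, so $V$ is a permutation matrix. ∎

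## Appendix F. Proof of Theorem 3

### F.1 The inequality

Let $c\in I_q$ and take $\omega_*=\omega_0$. We claim that $\sigma_y\ge\kappa v_y|\omega_y-\omega_0|$. For $v_y$ above a large constant, this follows from (9). For the other columns, it follows from $\sigma_y\ge\Delta_y/v_y$ and statement 3 of Lemma 6.

Thus $\sum_y\sigma_y\ge\kappa K\rho$. For large $K$, the term $C\rho$ in (10) is therefore at most $\frac14\sum_y\sigma_y$. Since $1+KF^2-\omega_0^2=\varphi_q(K,c)$, we obtain
$$\varphi(W[V])\ge\varphi_q(K,c)+\frac14\sum_y(\sigma_y+E_y).\tag{18}$$

### F.2 Small slack forces a projective plane

Suppose that $\sum_y(\sigma_y+E_y)\le\gamma^2K$ for a small $\gamma>0$. In this subsection, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly in $K$, $V$ and the indices. Call $y$ *good* if $\sigma_y+E_y\le\gamma$. At least $(1-\gamma)K$ columns are good. Also $|\Omega-\omega_0|\le\rho=o(1)$, so $\lambda=\sqrt{q+2}+o(1)$.

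Let $y$ be good. By (9), $v_y$ is bounded, so all three terms in the bracket of (8) are $o(1)$. Statement 3 of Lemma 6 gives $d_y=D+o(1)$ and $\eta_y=1+o(1)$. The second term of (8), with statement 2 and the continuity of $B$, then gives $v_y=1+o(1)$.

The numbers $t_x=V_{x,y}/\mu_y\in[0,1]$ satisfy $\sum_xt_x(1-t_x)=d_y(1-1/\eta_y)=o(1)$. Hence, for small $\gamma$, the set $S_y=\{x:t_x>\frac12\}$ has exactly $D$ elements, and
$$\big\|V_y-\mathbf 1_{S_y}/D\big\|_1=o(1).\tag{19}$$
We call the sets $S_y$, for good $y$, *lines*. Since the rows of $V$ sum to one, each point lies on at most $D$ lines.

Fix a good $y$, and for good $y'$ put $h(y')=|S_y\cap S_{y'}|-q\,\delta_{y,y'}$. We have $\theta_y/u_y=D/q+o(1)$ and $r_{y'}/v_{y'}=1/K+o(1)$. By (19),
$$\frac{\langle g_y,V_{y'}\rangle}{v_{y'}}=-\frac{h(y')}q-\frac1K+o(1).$$
Since $\mathcal E(g_y)=o(1)$, the second expression in (7) shows that the left side equals $g_y(x)+o(1)$ for every $x\in S_{y'}$. For small $\gamma$, the integer $h$ therefore takes the same value on any two intersecting lines. As $h(y)=1$, we conclude that *within a connected component of the system of lines, any two lines meet in exactly one point.*

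A component thus has at most $1+Dq=q^2+q+1$ lines, so there are at least $(1-\gamma)K/(q^2+q+1)$ components. There are at least $(1-\gamma)KD$ incidences, so at most $\gamma KD$ points lie on fewer than $D$ lines. For small $\gamma$, some component contains none of these points.

In such a component every point lies on exactly $D$ lines. It has $q^2+q+1$ lines and as many points. The $D$ lines through any point cover $1+Dq$ points, which is all of them. The component is therefore a projective plane of order $q$.

### F.3 Completion of the proof

The inequality in statement 1 is contained in (18), and plane mechanisms attain it by (4). Conversely, equality forces $\sigma_y=E_y=0$ for all $y$, so every column is good for every $\gamma>0$. Then (19) gives $V_y=\mathbf 1_{S_y}/D$, and every point lies on exactly $D$ lines. By F.2, every component is a plane.

If a plane of order $q$ exists, statement 2 follows from (5) and (18). If none exists, F.2 provides a $\gamma>0$, independent of $K$, such that $\sum_y(\sigma_y+E_y)>\gamma^2K$ for every $V$. By (18),
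$$\liminf_{K\to\infty}\frac{\varphi^\star(K,c)}K\ge F_q(c)^2+\frac{\gamma^2}4.\qquad∎$$
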